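# BART Beyond Lipschitz Smoothness: Exact Posterior Contraction Rates via Polytope Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian additive regression trees (BART) model a regression function as a sum of $M$ piecewise constant trees. For $\alpha$-Hölder functions of $d$ variables, existing theory gives nearly minimax posterior contraction when $\alpha\le1$, and no faster rate when $\alpha>1$. We determine the contraction rate, up to logarithmic factors, for every $\alpha$, $d$ and $M$. It equals $n^{-1/(2+\kappa_M)}$, where $\kappa_M$ is the optimal cost of covering an explicit polytope by $M$ boxes. The upper bound holds for every target, and the matching lower bound holds for generic targets. It follows that BART with slowly growing $M$ adapts to every smoothness $\alpha\le d$, and to none beyond. For $1<\alpha<d$, a fixed number of trees misses the minimax exponent by $e^{-\Theta(M)}$, and order $\log\log n$ trees are necessary and sufficient to close the gap.

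## 1 Introduction

How much smoothness can a sum of step functions exploit? A regression tree is constant on each leaf, so its error is of first order in the leaf diameter however smooth the target is. One might expect the same of a sum of trees, which is again piecewise constant. The theory of *Bayesian additive regression trees* (BART; Chipman et al., 2010) fits this expectation. It gives the minimax rate $n^{-\alpha/(2\alpha+d)}$, up to logarithms, for Hölder smoothness $\alpha\le1$. For smoother targets it gives only the Lipschitz rate $n^{-1/(2+d)}$.

Whether Bayesian forests can be optimal on smoother classes was raised explicitly by Randrianarisoa (2022). Positive answers have changed the model, by softening the splits (Linero and Yang, 2018) or by aggregating shifted Pólya trees for univariate densities (Randrianarisoa, 2022). To our knowledge, the rate of BART itself for $\alpha>1$ has remained open.

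We settle this question for hard axis-aligned splits, independent Gaussian leaf values and the original branching prior. The first-order intuition fails because different trees can resolve different directions. Their overlay has many more cells than they have leaves in total, and the statistical cost depends only on the number of leaves. The Lipschitz limit is the case $d=1$ of a limit at $\alpha=d$.

**Our contributions.**

- **An exact approximation exponent.** A sum of $M$ trees needs about $\varepsilon^{-\kappa_M}$ leaves to approximate a generic Hölder function to accuracy $\varepsilon$. The lower bound allows arbitrary target-dependent partitions and arbitrary cancellation between trees (Theorem 1, Section 3).
- **The contraction rate of BART.** The posterior concentrates at distance $n^{-1/(2+\kappa_M)}$ from a generic target, up to logarithmic factors (Theorem 2, Section 4).
- **The number of trees.** We find the order of $\kappa_M-\max(d/\alpha,1)$ in every regime, on the exponential scale when $1<\alpha<d$, and a closed form in dimension two. This determines how many trees minimax adaptation requires (Theorem 3 and Corollary 1, Section 5).

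**Related work.** Contraction for $\alpha\le1$ was proved by Ročková and van der Pas (2020), and by Ročková and Saha (2019) for a branching prior with geometrically decaying split probabilities. Jeong and Ročková (2023) treat anisotropic and spatially varying smoothness, again of order at most one. Tan et al. (2022) show that a single honest tree cannot beat the Lipschitz rate, even on additive targets. Averages of randomized trees can exploit smoothness up to two, apart from boundary effects (Arlot and Genuer, 2014; Mourtada et al., 2020). Those guarantees use polynomially many trees.

The closest statistical result is that of McCartan and Huang (2026), who study the Gaussian process limit of BART. They show that about $n^{1/3}$ trees, drawn from the prior and then frozen, attain the optimal rate on a Sobolev class of mixed smoothness. Least squares under a Hardy–Krause variation constraint also has rate $n^{-1/3}$ up to logarithms (Fang et al., 2021). These results correspond to our endpoint $\alpha=d$, but they do not concern the posterior over trees.

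Our upper approximation bound uses tensor-product Haar expansions, grouped into anisotropic grids as in sparse-grid methods (Smolyak, 1963; Griebel et al., 1992). Davydov and Rabarison (2014) showed that a sum of $d$ piecewise constant functions with $L$ cells in total can attain error $L^{-2/(d+1)}$. This is the case $q=1$ of Theorem 3(iv). The upper posterior bound follows the prior-mass method of Ghosal et al. (2000). The lower approximation bound uses the box-counting inequality familiar from extremal hypergraph theory (Erdős, 1964).

**Notation.** Limits are taken as $n\to\infty$. Constants $c,C>0$ may depend on $d$, $\alpha$, the prior hyperparameters, the design density and the Hölder norm of the target. They never depend on $n$ or $M$. Inequalities between vectors are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $|A|$ is the volume of a set $A$.

## 2 Problem setup

The data $\mathcal D_n$ consist of $n$ independent pairs
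$$Y_i=f_0(X_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,1).$$
The covariate $X_i$ is independent of $\xi_i$ and has a density on $[0,1]^d$ bounded below by a positive constant. We measure in-sample and out-of-sample error by
$$\|g\|_n^2=\frac1n\sum_{i=1}^n g(X_i)^2,\qquad \|g\|_*^2=\mathbb E_X\min\{g(X)^2,1\}.$$

**Trees.** A *tree* is a function that is constant on each cell, or *leaf*, of a finite partition of $[0,1]^d$ into axis-parallel boxes. The model is a sum $f=g_1+\dots+g_M$ of trees, and $L$ denotes their total number of leaves. The number $M$ may be constant or may grow with $n$, subject to $\log M=o(\log n)$.

**Prior.** Fix $\pi_0\in(0,1)$, $b>0$ and $\tau>0$. Given the covariates, the prior $\Pi$ grows the $M$ trees independently, as in Chipman et al. (1998, 2010).

- A node with one observation is a leaf. Any other node, at depth $h$, is split with probability $\pi_0(1+h)^{-b}$.
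- The split is $\{x_j\le z\}$ versus $\{x_j>z\}$. The coordinate $j$ is uniform. The threshold $z$ is uniform among the $j$th coordinates of the node's observations, excluding the largest.
- The leaf values are independent $\mathcal N(0,\tau^2/M)$ variables.

Every leaf then contains an observation. The customary choices are $\pi_0=0.95$, $b=2$ and $M=200$.

**Targets.** For $\alpha>0$ put $r=\lceil\alpha\rceil-1$. The space $C^\alpha$ consists of the functions on $[0,1]^d$ with continuous derivatives up to order $r$ and finite norm
$$\|f\|_\alpha=\max_{|\nu|\le r}\|\partial^\nu f\|_\infty+\max_{|\nu|=r}\sup_{x\ne y}\frac{|\partial^\nu f(x)-\partial^\nu f(y)|}{\|x-y\|^{\alpha-r}} .$$
The minimax rate over a ball of $C^\alpha$ is $n^{-\alpha/(2\alpha+d)}=n^{-1/(2+d/\alpha)}$ (Stone, 1982).

## 3 The covering exponent

For $t\in[0,\infty)^d$, let $t_{(1)}\ge t_{(2)}\ge\cdots$ be its sorted coordinates, with $t_{(j)}=0$ for $j>d$. Define
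$$\phi(t)=t_{(1)}+\dots+t_{(r)}+(\alpha-r)t_{(r+1)}=\max\Big\{\theta\cdot t:\ \theta\in[0,1]^d,\ \sum_j\theta_j\le\alpha\Big\}.\tag{3.1}$$
This function is convex, homogeneous and nondecreasing in each coordinate. Let $K=\{t\ge0:\phi(t)\le1\}$, a compact polytope.

**Definition 1 (Covering exponent).** Vectors $a^1,\dots,a^M\ge0$ *cover* $K$ if every $t\in K$ satisfies $t\le a^m$ for some $m$. Set
$$\kappa_M=\min\Big\{\max_{m\le M}\|a^m\|_1:\ a^1,\dots,a^M\text{ cover }K\Big\}.$$

The minimum exists by compactness, and $1\le\kappa_M\le\kappa_1=d/\min(\alpha,1)$.

Our lower bounds hold on a set $\mathcal G_\alpha\subset C^\alpha$ of *generic* targets, defined in Appendix A.2. This set depends only on $\alpha$ and $d$. It is dense, and it is prevalent in the sense of Hunt et al. (1992): adding an arbitrarily small multiple of one explicit random series to any target makes it generic almost surely.

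**Theorem 1 (Approximation by $M$ trees).**

(a) Let $f_0\in C^\alpha$, $M\ge1$ and $J\ge1$. There are functions $g_1,\dots,g_M$, each constant on the cells of a dyadic grid with at most $2^{\kappa_MJ}$ cells, such that $\|g_m\|_\infty\le C$ and
$$\Big\|f_0-\sum_m g_m\Big\|_\infty\le CJ^d2^{-J}.$$

(b) There is $N=N(d)$ with the following property. Let $f_0\in\mathcal G_\alpha$, let $J\ge J_0(f_0)$ be an integer, and let $M\ge1$. If $f$ is any sum of $M$ trees with
$$2L\,(4MJ^{d+1})^d<2^{\kappa_MJ},\tag{3.2}$$
then $|f-f_0|>2^{-J}J^{-N}$ on a set of volume at least $J^{-N}$.

The proof is in Appendix A.

### 3.1 The mechanism

Take $d=2$ and a twice differentiable target. Let $P_j$ average over intervals of width $H$ in coordinate $j$. Then
$$I-(P_1+P_2-P_1P_2)=(I-P_1)(I-P_2),$$
so the two first-order errors multiply, and the combination has error $O(H^2)$. To that accuracy, $P_1f_0$ lives on an $H\times H^2$ grid and $(P_2-P_1P_2)f_0$ lives on an $H^2\times H$ grid. Two trees therefore need order $H^{-3}$ leaves, where one tree needs order $H^{-4}$.

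In general, the component of $f_0$ at resolution $2^{-k_1}\times\dots\times2^{-k_d}$ has size at most of order $2^{-\phi(k)}$. Accuracy $2^{-J}$ calls for all components with $k\in JK$. A grid of resolution $Ja$ has $2^{J\|a\|_1}$ cells and holds all components with $k\le Ja$. This leads to Definition 1. Part (b) shows that irregular partitions cannot improve the exponent: at most points of the cube, the shapes of the $M$ leaves containing that point must essentially cover $JK$.

## 4 The exact contraction rate

Put
$$\rho_n=n^{-1/(2+\kappa_M)} .$$

**Theorem 2 (Contraction rate of BART).**

(a) For every $f_0\in C^\alpha$,
$$\mathbb E\,\Pi\Big(\max\{\|f-f_0\|_n,\|f-f_0\|_*\}>M(\log n)^{d+1}\rho_n\ \Big|\ \mathcal D_n\Big)\to0 .$$

(b) There is $B=B(d)$ such that, for every $f_0\in\mathcal G_\alpha$,
$$\mathbb E\,\Pi\Big(\|f-f_0\|_n\le(M\log n)^{-B}\rho_n\ \Big|\ \mathcal D_n\Big)\to0 .$$

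The proof is in Appendix B. The prior does not involve $\alpha$, so part (a) is adaptive.

Part (b) rests on a dichotomy. An ensemble with few leaves cannot approximate the target, by Theorem 1(b). An ensemble with many leaves has too much posterior variance. The argument applies to every prior on partitions with no empty leaves, provided the leaf values have the stated Gaussian law. Changing the branching prior therefore cannot improve the exponent.

## 5 The number of trees and the phase diagram

**Theorem 3 (Size of the covering exponent).** If $\alpha\le1$ or $d=1$, then $\kappa_M=\max(d/\alpha,1)$ for every $M$. For $d\ge2$, the following hold.

(i) If $1<\alpha<d$, then $e^{-CM}\le\kappa_M-d/\alpha\le Ce^{-cM}$.

(ii) If $\alpha\ge d$, then $M^{-1/(d-1)}\le\kappa_M-1\le2(d-1)M^{-1/(d-1)}$.

(iii) If $d=2$ and $\alpha>1$, put $\beta=\min(\alpha,2)-1$. Then
$$\kappa_M=1+\Big(\sum_{m=1}^M\beta^{\lfloor m/2\rfloor}\Big)^{-1}.$$

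(iv) If $q\ge0$ is an integer, $\alpha\ge\min(q+1,d)$ and $M\ge\binom{q+d-1}{q}$, then $\kappa_M\le(q+d)/(q+1)$.

The proof is in Appendix C. As an example, take $d=10$ and $\alpha=3$. By (iv), any fixed $M\ge55$ gives rate $n^{-1/6}$ or better, up to logarithms. The Lipschitz rate is $n^{-1/12}$ and the minimax rate is $n^{-3/16}$. For $d=2$ and $\alpha\ge2$, part (iii) gives $\rho_n=n^{-M/(3M+1)}$, so every additional tree improves the exponent.

Call the posterior *nearly minimax* on $C^\alpha$ if, for some $C$ and every $f_0\in C^\alpha$, it contracts in $\|\cdot\|_n$ at rate $n^{-\alpha/(2\alpha+d)}(\log n)^C$.

**Corollary 1 (Range of adaptation).** Let $d\ge2$ and let $M$ be at most a power of $\log n$. The number of trees required for a nearly minimax posterior is as follows.

| Phase | Smoothness | $\kappa_M$ | Trees required |
|---|---|---|---|
| rough | $\alpha\le1$ | $d/\alpha$ | $1$ |
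| intermediate | $1<\alpha<d$ | $d/\alpha+e^{-\Theta(M)}$ | $\Theta(\log\log n)$ |
| critical | $\alpha=d$ | $1+\Theta(M^{-1/(d-1)})$ | $\Theta\big((\log n/\log\log n)^{d-1}\big)$ |
| saturated | $\alpha>d$ | $1+\Theta(M^{-1/(d-1)})$ | no such $M$ suffices; the best exponent is $1/3$ |

If instead $M-1$ has a Poisson$(1)$ prior, the posterior is nearly minimax simultaneously for all $\alpha\le d$.

## 6 Conclusions and further discussion

The contraction exponent of BART on Hölder spaces is the value of a finite-dimensional covering problem. Each tree supplies one leaf shape at each location, and a smooth target has components that need several different shapes. This gives the number of trees a precise statistical role, even for targets with no additive structure.

The analysis has some limits. The noise variance is known, and we have not optimized the logarithmic factors. The lower bound concerns posterior draws in the empirical norm, so the posterior mean could converge faster. Polynomially many trees, where the Gaussian process limit becomes relevant, are outside our scope. We study the exact posterior and make no claim about the mixing of its samplers.

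# Supplementary material

Appendix A proves the approximation bounds. Appendix B transfers them to the posterior. Appendix C estimates the covering exponent and proves Corollary 1.

## A Approximation by sums of trees

For $k\in\mathbb N_0^d$, a *cell of level $k$* is a product of dyadic intervals of lengths $2^{-k_1},\dots,2^{-k_d}$. Let $\mathcal I_J=\{k\in\mathbb N_0^d:\phi(k)\le J\}$. Since $\phi(k)\ge\min(\alpha,1)\max_jk_j$,
$$\#\mathcal I_J\le CJ^d\qquad(J\ge1).\tag{A.1}$$

### A.1 Upper bound

Let $E^{(j)}_l$ average over dyadic intervals of length $2^{-l}$ in coordinate $j$, and put $E^{(j)}_{-1}=0$. Define
$$D_k=\prod_{j=1}^d\big(E^{(j)}_{k_j}-E^{(j)}_{k_j-1}\big).$$
The function $D_kf_0$ is constant on cells of level $k$.

**Lemma 1.** We have $\|D_kf_0\|_\infty\le\|f_0\|_\alpha\,2^{-\phi(k)}$.

*Proof.* For $l\ge1$, the operator $E_l^{(j)}-E_{l-1}^{(j)}$ returns half the difference between the averages over a dyadic interval and over its sibling. Let $S=\{j:k_j\ge1\}$. On each cell of level $k$, the value of $D_kf_0$ is therefore $(-1/2)^{\#S}$ times an average of $\big(\prod_{j\in S}\Delta_j\big)f_0$. Here $\Delta_j$ is a difference in coordinate $j$ with step $\pm2^{-k_j}$.

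If $\#S\le r$, write this mixed difference as an integral of the corresponding mixed derivative. It is at most $\|f_0\|_\alpha2^{-\|k\|_1}$ in absolute value, and $\|k\|_1=\phi(k)$.

If $\#S>r$, do the same in the $r$ coordinates with largest $k_j$. Use the Hölder condition in the next coordinate, which gives a factor $2^{-(\alpha-r)k_{(r+1)}}$. Each remaining difference costs at most a factor $2$, which the prefactor absorbs. ∎

*Proof of Theorem 1(a).* By Lemma 1 and (A.1), $\sum_k\|D_kf_0\|_\infty\le C$. The partial sum over $k\le l\mathbf 1$ is the cell average of $f_0$ at level $l\mathbf 1$, so the series converges to $f_0$. Its tail satisfies
$$\sum_{k\notin\mathcal I_J}\|D_kf_0\|_\infty\le C\sum_{i\ge0}(J+i+1)^d2^{-J-i}\le CJ^d2^{-J}.$$

Let $a^1,\dots,a^M$ be an optimal cover. Each $k\in\mathcal I_J$ has $k/J\in K$, so $k\le\lfloor Ja^m\rfloor$ for some $m$. Assign $k$ to one such $m$, and let $g_m$ be the sum of the $D_kf_0$ assigned to $m$. Then $\|g_m\|_\infty\le C$. Moreover, $g_m$ is constant on the cells of level $\lfloor Ja^m\rfloor$, and there are at most $2^{\kappa_MJ}$ of these. ∎

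### A.2 Generic targets

Under the law $\mathbb P_k$, choose a cell of level $k$ uniformly, and then choose two independent uniform points $x^0,x^1$ in it. For $\omega\in\{0,1\}^d$, let $x^\omega=(x_1^{\omega_1},\dots,x_d^{\omega_d})$. Each of these *vertices* is uniform on $[0,1]^d$. Define the mixed difference
$$\square g=\sum_{\omega\in\{0,1\}^d}(-1)^{\omega_1+\dots+\omega_d}g(x^\omega).$$
For a product $g(x)=\prod_j\psi_j(x_j)$, it factorizes as
$$\square g=\prod_j\big(\psi_j(x_j^0)-\psi_j(x_j^1)\big).\tag{A.2}$$

Set $N_0=(d+1)2^d+1$ and $N_1=(2d+1)(N_0+d+2)+3$.

**Definition 2.** A function $f_0\in C^\alpha$ belongs to $\mathcal G_\alpha$ if, for all sufficiently large integers $J$ and all $k\in\mathcal I_J$,
$$\mathbb P_k\big(|\square f_0|\le2^{-J}J^{-N_1}\big)\le J^{-N_0}.\tag{A.3}$$

**Lemma 2 (Prevalence).** Let $U_0,U_1,\dots$ be independent and uniform on $[-1,1]$, and put
$$W=\sum_{i\ge0}\frac{U_i\,2^{-\alpha i}}{(i+1)^2}\,w_i,\qquad w_i(x)=\prod_{j=1}^d\sin(2\pi2^ix_j).$$
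Then $\|W\|_\alpha\le C$. For every $g\in C^\alpha$ and $\delta>0$, we have $g+\delta W\in\mathcal G_\alpha$ almost surely.

*Proof.* The norm bound follows from $\|w_i\|_\alpha\le C2^{\alpha i}$. Write $f_0=g+\delta W$, fix $k\in\mathcal I_J$, and take $i=k_{(r+1)}$. By (3.1),
$$\alpha i+\sum_j(k_j-i)_+=\phi(k)\le J .\tag{A.4}$$

By (A.2), $|\square w_i|$ is the product over $j$ of
$$2\,\big|\cos\big(\pi2^i(x_j^0+x_j^1)\big)\big|\,\big|\sin\big(\pi2^i(x_j^0-x_j^1)\big)\big| .$$
Let $0<\eta<1$. The midpoint $(x_j^0+x_j^1)/2$ has density at most $2$ on $[0,1]$. So the cosine factor is at most $\eta$ with probability at most $C\eta$. Given $x_j^0$, the variable $2^i(x_j^0-x_j^1)$ is uniform on an interval of length $2^{i-k_j}$. So the sine factor is at most $\eta\min(1,2^{i-k_j})$ with probability at most $C\eta$. By (A.4), outside an event of probability $C\eta$,
$$2^{-\alpha i}|\square w_i|\ge\eta^{2d}2^{-J}.$$

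Now condition on the vertices and on all $U_l$ with $l\ne i$. Then $\square f_0$ is affine in $U_i$, with slope $s=\delta(i+1)^{-2}2^{-\alpha i}\square w_i$. If $s\neq0$, it exceeds $\eta|s|$ in absolute value with conditional probability at least $1-\eta$. Since $i\le J/\alpha$, the joint probability over $U$ and the vertices that
$$|\square f_0|\le\delta\,(J/\alpha+1)^{-2}\eta^{2d+1}2^{-J}$$
is at most $C\eta$.

Take $\eta=J^{-(N_0+d+2)}$. For large $J$, this threshold exceeds $2^{-J}J^{-N_1}$. By Markov's inequality, (A.3) fails for the given $k$ with probability at most $CJ^{-d-2}$ over $U$. By (A.1), it fails for some $k\in\mathcal I_J$ with probability at most $CJ^{-2}$. The Borel–Cantelli lemma completes the proof. ∎

### A.3 Lower bound

*Proof of Theorem 1(b).* Put $R=2MJ^{d+1}$. Call a leaf *$k$-long* if, for some $j$, its side in direction $j$ is longer than $R2^{-k_j}$.

*Step 1: a level that no tree resolves.* Leaves of volume less than $1/(2L)$ have total volume at most $1/2$. Take a point $x$ in none of them. Let $2^{-s^m_1},\dots,2^{-s^m_d}$ be the side lengths of the leaf of tree $m$ containing $x$, so that $\|s^m\|_1\le\log_2(2L)$. Define
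$$a^m=\frac{s^m+\log_2(2R)\,\mathbf 1}{J}.$$
By (3.2), $\|a^m\|_1<\kappa_M$ for every $m$, so these vectors do not cover $K$.

Choose an uncovered $t\in K$ and put $k=\lfloor Jt\rfloor\in\mathcal I_J$. For each $m$ there is $j$ with $t_j>a_j^m$, and hence $k_j>s_j^m+\log_2R$. Thus all $M$ leaves containing $x$ are $k$-long.

Let $A_k$ be the set of points all of whose $M$ leaves are $k$-long. We have shown that $\bigcup_{k\in\mathcal I_J}A_k$ has volume at least $1/2$. By (A.1), for large $J$ some $k\in\mathcal I_J$ satisfies $|A_k|\ge2J^{-d-1}$. Fix this $k$.

*Step 2: trimming the leaves.* In each $k$-long leaf $Q=\prod_jQ_j$, fix one long direction $j$. Discard the points $x\in Q$ for which the dyadic interval of length $2^{-k_j}$ containing $x_j$ is not contained in $Q_j$. At most two dyadic intervals are involved, so this discards at most a fraction $2/R$ of $Q$. Over all trees, it discards volume at most $2M/R=J^{-d-1}$. The remaining part $A$ of $A_k$ therefore has $|A|\ge J^{-d-1}$.

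Suppose that all $2^d$ vertices lie in $A$. If a leaf $Q$ contains no vertex, then $\square 1_Q=0$. If it contains a vertex, then it is $k$-long, and both $x_j^0$ and $x_j^1$ lie in $Q_j$ for its chosen direction $j$. In that case $\square 1_Q=0$ by (A.2). Hence $\square f=0$, whatever the leaf values are.

*Step 3: counting boxes.* For $0\le j\le d$, let $p_j$ be the $\mathbb P_k$-probability that $x^\omega\in A$ for all $\omega$ with $\omega_{j+1}=\dots=\omega_d=0$. Then $p_0=|A|$.

Condition on the cell and on all variables except $x^0_{j+1}$ and $x^1_{j+1}$. The event defining $p_{j+1}$ is then the intersection of two conditionally independent copies of the event defining $p_j$. Jensen's inequality gives $p_{j+1}\ge p_j^2$. Therefore
$$\mathbb P_k(\square f=0)\ge p_d\ge|A|^{2^d}\ge J^{1-N_0}.$$

*Step 4: conclusion.* By (A.3), with probability at least $(J-1)J^{-N_0}$ we have $|\square(f-f_0)|>2^{-J}J^{-N_1}$. On this event, some vertex satisfies $|f-f_0|>2^{-d}2^{-J}J^{-N_1}$. Each vertex is uniform, so this last inequality holds on a set of volume at least $2^{-d}(J-1)J^{-N_0}$. For $J>2^d$, the claim follows with $N=N_1+1$. ∎

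## B Proofs for the posterior

We use throughout that $\rho_n^{-\kappa_M}=n\rho_n^2\ge n^{1/3}$ and that $\log(1/\rho_n)$ is of order $\log n$, uniformly in $M$. Let $\mathcal F_u$ be the set of linear combinations of at most $u$ indicators of boxes. It contains every sum of trees with $L\le u$. Boxes cut out at most $(l+1)^{2d}$ subsets of any set of $l$ points.

### B.1 Comparing the two errors

**Lemma 3.** For each integer $u\ge1$, with probability at least $1-1/n$,
$$\|f-f_0\|_*^2\le2\|f-f_0\|_n^2+\frac{Cu\log n}{n}\qquad\text{for all }f\in\mathcal F_u .$$

*Proof.* Let $P$ and $P_n$ be the population and empirical laws of the covariates. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets with growth function $\mathcal S$, it states that, with probability at least $1-\gamma$, every set $A$ in the class satisfies
$$P(A)-P_n(A)\le2\sqrt{P(A)\,z},\qquad z=\frac{\log\mathcal S(2n)+\log(4/\gamma)}n .$$
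In particular, $P(A)\le2P_n(A)+4z$.

Apply this to the sets $\{|f-f_0|>\delta\}$ with $f\in\mathcal F_u$ and $\delta>0$. On $2n$ points, the boxes can be chosen in at most $(2n+1)^{2du}$ ways. For each choice, the set is determined by which of $4n$ affine functions of the $u$ coefficients and $\delta$ are positive. There are at most $(4n+1)^{u+1}$ such patterns. Hence $\log\mathcal S(2n)\le Cu\log n$. Take $\gamma=1/n$ and integrate the inequality against $2\delta\,d\delta$ over $(0,1)$. ∎

### B.2 Upper bound

Condition on the covariates. Almost surely they have no ties in any coordinate.

**Lemma 4 (Prior estimates).** Let $\epsilon=C_1M(\log n)^d\rho_n$, with $C_1$ a sufficiently large constant. For large $n$,
$$\Pi(\|f-f_0\|_n\le\epsilon)\ge e^{-n\epsilon^2},\qquad\int e^{L}\,d\Pi\le C^M .$$

*Proof.* Apply Theorem 1(a) with $J=\log_2(1/\rho_n)$. Each $g_m$ lives on a grid with at most $n\rho_n^2$ cells.

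Generate that grid by recursive bisection. Omit every bisection that leaves one side without observations. Move every other threshold to the largest observed value on its left within the node. The result is a tree in the support of the prior that partitions the observations exactly as the grid does.

Each split of this tree has prior probability at least $\pi_0n^{-b}/(dn)$, and each leaf stops with probability at least $1-\pi_0$. So the $M$ partitions together have probability at least $\exp(-CMn\rho_n^2\log n)$.

Each leaf value lies within $\rho_n/M$ of the corresponding value of $g_m$ with probability at least $e^{-CM\log n}$, because $\|g_m\|_\infty\le C$. There are at most $Mn\rho_n^2$ leaves. On the intersection of these events, $\|f-f_0\|_n\le C(\log n)^d\rho_n$. The intersection has probability at least $\exp(-CM^2n\rho_n^2\log n)$, which proves the first bound.

For the second bound, choose $h_0$ with $\pi_0(1+h_0)^{-b}\le1/16$. There are at most $4^i$ binary tree shapes with $i$ internal nodes, and each has fewer than $2^{h_0}$ nodes of depth less than $h_0$. A tree therefore has $i$ internal nodes with probability at most $4^i16^{2^{h_0}-i}=C4^{-i}$. It then has $i+1$ leaves. Since $e<4$ and the trees are independent, the bound follows. ∎

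*Proof of Theorem 2(a).* The posterior has density proportional to $e^{\ell(f)}$ with respect to $\Pi$, where
$$\ell(f)=\sum_i\xi_i(f-f_0)(X_i)-\frac n2\|f-f_0\|_n^2 .$$

*The normalizing constant.* Restrict $\Pi$ to $\{\|f-f_0\|_n\le\epsilon\}$ and apply Jensen's inequality. Lemma 4 gives
$$\int e^\ell\,d\Pi\ge\exp\big(-\tfrac32n\epsilon^2+Z\big),$$
where $Z$ is a centered Gaussian with variance at most $n\epsilon^2$. Since $n\epsilon^2\to\infty$, with probability tending to one,
$$\int e^\ell\,d\Pi\ge e^{-3n\epsilon^2}.\tag{B.1}$$

*Large ensembles.* Let $u=\lceil5n\epsilon^2\rceil$. Since $\mathbb E_\xi e^{\ell(f)}=1$, for large $n$,
$$\mathbb E_\xi\int_{L>u}e^\ell\,d\Pi=\Pi(L>u)\le C^Me^{-u}\le e^{-4n\epsilon^2}.$$
Together with (B.1), this shows that the expected posterior mass of $\{L>u\}$ tends to zero.

*Small ensembles.* If $L\le u$, the vector $((f-f_0)(X_i))_{i\le n}$ lies in one of at most $(n+1)^{2du}$ subspaces of dimension at most $u+1$. We have $\mathbb Ee^{\chi^2_l/4}=2^{l/2}$. By a union bound, with probability tending to one, the projection of $\xi$ on each of these subspaces has squared norm at most $Cu\log n$. On this event,
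$$\ell(f)\le Cu\log n-\frac n4\|f-f_0\|_n^2\qquad\text{whenever }L\le u .$$
By (B.1), the posterior mass of $\{L\le u,\ \|f-f_0\|_n^2>C_2\epsilon^2\log n\}$ tends to zero in probability, for a large constant $C_2$.

Lemma 3 then gives a bound of the same order for $\|f-f_0\|_*^2$. Finally, $\epsilon\sqrt{\log n}=o\big(M(\log n)^{d+1}\rho_n\big)$. ∎

### B.3 Lower bound

**Lemma 5 (Posterior spread).** Let $c_\tau=\tau^2/(1+\tau^2)$. For every data set and every $u\ge1$,
$$\Pi\Big(L>u,\ \|f-f_0\|_n^2\le\frac{c_\tau u}{4nM^2}\ \Big|\ \mathcal D_n\Big)\le e^{-u/(4M)} .$$

*Proof.* Condition on the data and on partitions with $L>u$. Choose a tree with $l>u/M$ leaves, and condition also on the leaf values of all the other trees.

The values $\mu_Q$ of the chosen tree are then independent Gaussians with variances $v_Q=(n_Q+M/\tau^2)^{-1}$, where $n_Q\ge1$ is the number of observations in the leaf $Q$. In particular, $n_Qv_Q\ge c_\tau/M$.

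Let $z_Q$ be the sample mean over $Q$ of $f_0$ minus the sum of the other trees. Then
$$n\|f-f_0\|_n^2\ge\sum_Qn_Q(\mu_Q-z_Q)^2\ge\frac{c_\tau}M\sum_QZ_Q^2 ,$$
where the $Z_Q=(\mu_Q-z_Q)/\sqrt{v_Q}$ are independent Gaussians of variance one. Whatever their means are, $\mathbb Ee^{-Z_Q^2}\le3^{-1/2}$. So $\sum_QZ_Q^2\le l/4$ has probability at most $e^{l/4}3^{-l/2}\le e^{-l/4}$. Since $l>u/M$, the lemma follows. ∎

*Proof of Theorem 2(b).* Set
$$B=3N+d(d+1)+2,\qquad J=\lceil\log_2(1/\rho_n)\rceil,\qquad u=\big\lfloor n\rho_n^2(M\log n)^{-B}\big\rfloor .$$
For large $n$ we have $J_0(f_0)\le J\le\log n$ and $2^{\kappa_MJ}\ge n\rho_n^2$. Also $u/M\to\infty$, because $M=n^{o(1)}$.

Suppose that $L\le u$. Then (3.2) holds for large $n$. Theorem 1(b) and the lower bound on the design density give
$$\|f-f_0\|_*^2\ge c\rho_n^2(\log n)^{-3N}.$$
The term $Cu\log n/n$ in Lemma 3 is of smaller order. So, with probability at least $1-1/n$, every such $f$ satisfies $\|f-f_0\|_n^2\ge c\rho_n^2(\log n)^{-3N}$.

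Suppose instead that $L>u$. By Lemma 5, outside a set of posterior mass $e^{-u/(4M)}\to0$, we have $\|f-f_0\|_n^2\ge c\rho_n^2(M\log n)^{-B-2}$.

For large $n$, both lower bounds exceed $\rho_n^2(M\log n)^{-2B}$. ∎

## C Estimates for the covering exponent

*Proof of Theorem 3.* If $\alpha\le1$ or $d=1$, then $K$ is the cube $[0,1/\min(\alpha,1)]^d$, and the claim is immediate.

For the lower bounds in (i) and (iii), we use the following observation. Among any $M+1$ points of $K$, two must be dominated by the same vector of a cover. So $\kappa_M$ is at least the smallest value of $\|t\vee t'\|_1$ over pairs of these points, where $\vee$ is the coordinatewise maximum.

*Part (i), upper bound.* Let $v=\mathbf 1/\alpha\in K$. For $t\in K$, put $z=t-v$ and $D(t)=d/\alpha-\|t\|_1$. Let $\lambda=\min(\alpha/d,1-\alpha/d)>0$.

For all $i,j$, the vector $\theta=(\alpha/d)\mathbf 1+\lambda(e_i-e_j)$ is admissible in (3.1) and satisfies $\theta\cdot v=1$. Hence $\theta\cdot z\le0$, that is,
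$$\lambda(z_i-z_j)\le\frac\alpha dD(t).$$
It follows that $0\le D(t)\le d$. Since the coordinates of $z$ have mean $-D(t)/d$, it also follows that $\|t-v\|_\infty\le C_3D(t)$.

Consider the layer $\{t\in K:d2^{-l-1}<D(t)\le d2^{-l}\}$, for $l\ge0$. Round each coordinate of each point up to a multiple of $2^{-l-1}$. The rounded vectors dominate the layer and have $\ell_1$ norm at most $d/\alpha$. There are at most $C_4=\lceil4C_3d+2\rceil^d$ of them.

Use these vectors for $l=0,\dots,I-1$. The rest of $K$ is dominated by the single vector $v+C_3d2^{-I}\mathbf 1$. With $I=\lfloor(M-1)/C_4\rfloor$, we obtain $\kappa_M\le d/\alpha+C_3d^22^{-I}$.

*Part (i), lower bound.* By convexity, $t(s)=(1-s)v+se_1$ lies in $K$ for $0\le s\le1$. For $s'<s$,
$$\|t(s)\vee t(s')\|_1=\frac d\alpha+\frac{(\alpha-1)s-(d-1)s'}\alpha .$$
Put $\zeta=(\alpha-1)/(2(d-1))<1$, and take the $M+1$ points with $s=1,\zeta,\dots,\zeta^M$. The observation gives
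$$\kappa_M\ge\frac d\alpha+\frac{\alpha-1}{2\alpha}\,\zeta^{M-1}.$$

*Part (iv).* Let $t\in K$. Any $\min(q+1,d)$ of its coordinates sum to at most one. So $S=\{j:t_j>1/(q+1)\}$ has at most $q$ elements, and $\sum_{j\in S}t_j\le1$.

Put $i_j=\lceil(q+1)t_j\rceil-1$ for $j\in S$, and $i_j=0$ otherwise. Then $\sum_ji_j\le q$ and $t\le(i+\mathbf 1)/(q+1)$. Thus $K$ is covered by the vectors $(i+\mathbf 1)/(q+1)$ with $i\in\mathbb N_0^d$ and $\sum_ji_j=q$. There are $\binom{q+d-1}q$ of these, and each has norm $(q+d)/(q+1)$.

*Part (ii).* For the upper bound, apply (iv) with $q+1=\lfloor M^{1/(d-1)}\rfloor$. This is allowed because $\binom{q+d-1}q\le(q+1)^{d-1}$.

For the lower bound, note that $K$ contains the simplex $\Sigma=\{t\ge0:\|t\|_1=1\}$. If $a$ dominates any point of $\Sigma$, then $\|a\|_1\ge1$ and all such points lie in $a-(\|a\|_1-1)\Sigma$. Comparing $(d-1)$-dimensional volumes gives $M(\kappa_M-1)^{d-1}\ge1$.

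*Part (iii).* The upper boundary of $K$ is the strictly decreasing curve $t_{(1)}+\beta t_{(2)}=1$, which runs from $(1,0)$ to $(0,1)$. Put
$$S_M=\sum_{m=1}^M\beta^{\lfloor m/2\rfloor},\qquad G_i=\sum_{l=0}^{i-1}\beta^l .$$
Then $S_{2i}=(1+\beta)G_i$ and $S_{2i+1}=1+2\beta G_i$.

For $0\le i\le M/2$, let $t^i=(1-\beta G_i/S_M,\ G_i/S_M)$. Let $t^{M-i}$ be its reflection in the diagonal. These points lie in order along the curve, because $G_i/S_M\le1/(1+\beta)$. When $M$ is even, the two definitions of $t^{M/2}$ agree.

Every consecutive pair satisfies $\|t^i\vee t^{i+1}\|_1=1+1/S_M$. For pairs on one side of the diagonal, this follows from $G_{i+1}=1+\beta G_i$. For the middle pair when $M=2i+1$, it follows from $S_M=1+2\beta G_i$.

The $M$ vectors $t^i\vee t^{i+1}$ dominate the curve, so they cover $K$. Conversely, every pair among $t^0,\dots,t^M$ has a coordinatewise maximum of norm at least $1+1/S_M$. The observation gives the matching lower bound. ∎

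*Proof of Corollary 1.* Theorem 3 gives $\kappa_M\ge d/\alpha$, and
$$\log\frac{\rho_n}{n^{-\alpha/(2\alpha+d)}}=\frac{(\kappa_M-d/\alpha)\log n}{(2+\kappa_M)(2+d/\alpha)} .$$
When $M$ is at most a power of $\log n$, Theorem 2 therefore shows that the posterior is nearly minimax if and only if
$$\kappa_M-\frac d\alpha=O\Big(\frac{\log\log n}{\log n}\Big).$$
We now apply Theorem 3 in each phase.

- For $\alpha\le1$, the condition always holds.
- For $1<\alpha<d$, it holds when $M\ge C\log\log n$. It fails when $M\le c\log\log n$, because the gap is then at least $(\log n)^{-1/2}$.
- For $\alpha=d$, it holds exactly when $M=\Omega\big((\log n/\log\log n)^{d-1}\big)$.
- For $\alpha>d$, it fails because $\kappa_M\ge1>d/\alpha$. The exponent $1/(2+\kappa_M)$ increases to $1/3$ as $M\to\infty$.

Finally, let $M-1$ be Poisson$(1)$, and put $M_n=\lceil(\log n)^d\rceil$. For every $\alpha\le d$, Theorem 3 gives $\kappa_{M_n}-d/\alpha=O(1/\log n)$. The event $M=M_n$ has prior probability at least $e^{-M_n^2}$. So the first bound of Lemma 4 holds with $M_n$ in place of $M$, after increasing $C_1$. Averaging the second bound over $M$ gives $\int e^L\,d\Pi\le\mathbb E\,C^M<\infty$. The proof of Theorem 2(a) uses the prior only through these two bounds, so it yields the nearly minimax rate. ∎
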